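\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title[Metropolis-Hastings processes with a fixed step size]{Universality of the Langevin dynamics for Metropolis-Hastings processes with a fixed step size: lattice fields and the dynamical $\Phi^4_3$ model}
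\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a nearest-neighbour scalar field on a large lattice. Update one site at a time with a Gaussian proposal of \emph{fixed} variance, using the classical Metropolis-Hastings generator $M_1$, the second generator $M_2$, or a convex combination of them. We prove that if the on-site potential has small second and third derivatives, then the slow part of the dynamics is that of the Langevin diffusion run at a speed $\kappa$. This constant is given by a variational formula and does not depend on the potential. The comparison holds in operator norm, uniformly in the volume and over all large times, and it needs no convexity. It determines every small eigenvalue up to a relative error $o(1)$. As a consequence, the stationary Metropolis algorithm for the weakly coupled lattice $\phi^4$ model in three dimensions converges to the dynamical $\Phi^4_3$ model. In contrast with the limit of vanishing steps, the speed is strictly smaller than the expected squared jump distance, and it distinguishes $M_1$ from $M_2$.
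\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A Metropolis-Hastings (MH) process that takes small steps behaves like the Langevin diffusion. Gelfand and Mitter \cite{GM91} proved this for the classical generator $M_1$. Choi \cite{Choi19} obtained the same limit for the second MH generator $M_2$ of \cite{Choi20}, in which the minimum in the Metropolis rule becomes a maximum, and for all convex combinations of the two. He also showed that this whole family solves the $L^1$ projection problem of Billera and Diaconis \cite{BD01}. A diffusion limit for locally balanced rules is proved in \cite{LVZ25}. In these results the dimension is fixed, and \cite{Choi19} raises the question of what happens for spin systems of growing size. In the theory of optimal scaling \cite{RGG97,BR00,MPS12} the dimension does grow, but the proposal variance still tends to zero.

In simulations of lattice fields the proposal variance does not tend to zero. It is comparable to the conditional variance of one spin, so the process is far from a diffusion on the scale of the lattice. Nevertheless it is expected to belong to the same dynamic universality class as the Langevin equation \cite{HH77,Kro93}, whose continuum limit is the stochastic quantization equation of Parisi and Wu \cite{PW81}. For the $\phi^4$ model in three dimensions, this equation was solved by Hairer \cite{Hai14}. It has been derived from the lattice Langevin dynamics \cite{HM18,ZZ18} and from the Glauber dynamics of the Ising--Kac model \cite{GMW25}, following the two-dimensional result \cite{MW17}. In the Ising--Kac model the range of interaction diverges, so the jump rates can be expanded in a small local field. No such expansion is available for a nearest-neighbour MH process, and we know of no earlier derivation of the equation from one. At a fixed step size, the known general comparisons between the spectral gap of a Metropolis chain and functional inequalities for its target lose constant factors \cite{ALPW24,AP26}.

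We prove the expected universality for weakly interacting fields, for the whole family of \cite{Choi19} and for every step size. Theorem \ref{thm:main} compares the resolvents, the semigroups and the low spectra of the MH process and of the Langevin diffusion run at an explicit speed $\kappa$. The error is uniform over the volume and the potential. The theorem therefore applies on the diffusive time scale and equally on the exponentially long time scales of metastability. Theorem \ref{thm:phi4} and Corollary \ref{cor:main} treat quartic potentials and give convergence to the dynamical $\Phi^4_3$ model. The choice of MH rule survives only in $\kappa$, and Theorem \ref{thm:kappa} shows that it does survive there.

The formula for $\kappa$ is a Green--Kubo formula of the kind proposed by Spohn \cite{Spo93} for the mobility of interfaces. The division into closed and exact forms comes from Varadhan's non-gradient method \cite{Var93}; for a treatment of Gaussian product measures by Hermite expansions, see Savu \cite{Savu}. We also borrow the ideas of compensated compactness \cite{Mur78}, of two-scale limits \cite{All92} and of operator-norm estimates in homogenization \cite{BS04}. The main new step is a div-curl lemma on the configuration space, Proposition \ref{prop:divcurl}. It rests on the fact that the gradient of any slow observable of the Langevin diffusion is almost constant, both in the lattice site and in the nearby spins. This fact follows from the Bochner identity, which is also the source of the Helffer--Sj\"ostrand operator used in \cite{NS97}. No solution theory for singular equations enters the comparison.

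Section \ref{sec:prelim} defines the processes and studies the constant $\kappa$. Section \ref{sec:main} states the main results, and Section \ref{sec:proof} contains their proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metropolis-Hastings generators on the lattice}\label{subsec:gen}

Fix $d\ge1$, $\epsilon>0$ and $\alpha\in[0,1]$. Constants may depend on these three parameters. Let $\Lambda=(\Z/N\Z)^d$ with $N\geq 3$. Let $K$ be minus the lattice Laplacian on $\Lambda$ or on $\Z^d$, so that $K_{xx}=2d$, $K_{xy}=-1$ for neighbours, and $K_{xy}=0$ otherwise. The target is the probability measure $\mu\propto e^{-U}$ on $\R^\Lambda$, where
$$U(\phi)=\tfrac12\,\phi\cdot K\phi+\sum_{x\in\Lambda}V_x(\phi_x),$$
the $V_x$ are smooth, and $e^{-U}$ is integrable. The symbols $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mu$ and $L^2(\mu)$. We write $\E_S$ for the conditional expectation given $(\phi_y)_{y\notin S}$, and $\E_x=\E_{\{x\}}$. Put
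$$T_{x,z}F(\phi)=F(\phi+ze_x),\qquad D_{x,z}=T_{x,z}-1,\qquad \eta_x=\partial_xU,\qquad \partial_x^*=\eta_x-\partial_x .$$
Thus $\partial_x^*$ is the adjoint of $\partial_x=\partial/\partial\phi_x$. Let $q$ be the normal law with mean $0$ and variance $\epsilon$.

\begin{definition}[The MH and Langevin generators]
Let $g(t)=\alpha\min(1,t)+(1-\alpha)\max(1,t)$ and $c_x(z,\phi)=g(e^{-D_{x,z}U(\phi)})$. The generator $M=\alpha M_1+(1-\alpha)M_2$ and the Langevin generator $L$ are
$$MF=\sum_x\int c_x\,D_{x,z}F\,q(dz),\qquad LF=-\frac12\sum_x\partial_x^*\partial_xF .$$
\end{definition}

This is the process of \cite{Choi19}, with time normalized so that each site receives proposals at rate one. The diffusion solves $dX=-\frac12\nabla U(X)\,dt+dW$.

The measure $c_x\,q(dz)\mu(d\phi)$ is invariant under the involution $(z,\phi)\mapsto(-z,\phi+ze_x)$. Moreover,
\begin{equation}\label{eq:CM}
c_x\le 1+e^{-D_{x,z}U},\qquad \E_x[e^{-D_{x,z}U}F]=\E_x[T_{x,-z}F].
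\end{equation}
Call $r(z,\phi)$ \emph{antisymmetric at $x$} if it changes sign under the involution, as $D_{x,z}F$ does. For such $r$, \eqref{eq:CM} gives
\begin{equation}\label{eq:anti}
\int\E[c_xr^2]\,q(dz)\le2\int\E[r^2]\,q(dz).
\end{equation}

For $\alpha<1$ the total jump rate is in general unbounded, but by \eqref{eq:CM} its mean is at most $2N^d$. Hence the process started from $\mu$ makes finitely many jumps in finite time, and it is stationary and reversible. The two Dirichlet forms are
$$\cE(F,G)=\frac12\sum_x\int\E[c_x\,D_{x,z}F\,D_{x,z}G]\,q(dz),\qquad \cD(F,G)=\frac12\E[\nabla F\cdot\nabla G].$$
The domain of $\cE$ consists of all $F\in L^2(\mu)$ of finite energy, and it contains the bounded functions. We write $B=-M$ and $A=-L$ for the associated nonnegative self-adjoint operators. The space $C_c^\infty$ is a core for $A$ \cite[Chapter 3]{BGL14}.

We will use the following one-dimensional case of \cite[Theorem 1]{ALPW24}. There is a constant $C$ such that every probability density $p$ on $\R$ with $1\le(-\log p)''\le 2d+1$ satisfies
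\begin{equation}\label{eq:gap1}
\operatorname{Var}_p(f)\le C\,I_p(f),\quad I_p(f):=\iint (f(u+z)-f(u))^2\min(p(u),p(u+z))\,du\,q(dz).
\end{equation}

\subsection{Geometric interpretation of the time change}\label{subsec:kappa}

For the massless free field, $\eta=K\phi$ is Gaussian with covariance $K$. Accordingly, let $\nu$ be the law of the centred Gaussian field $(\eta_x)_{x\in\Z^d}$ with covariance $K$. A function of $\eta$ is \emph{local} if it depends on finitely many coordinates. On such functions we set
$$T_{x,z}f(\eta)=f(\eta+zKe_x),\quad D_{x,z}=T_{x,z}-1,\quad \partial_x=\tfrac{d}{dz}T_{x,z}\big|_{z=0},\quad\partial^*_x=\eta_x-\partial_x,$$
and $\tau_xf(\eta)=f(\eta_{x+\cdot})$.

The variable $u=\eta_0/(2d)$ is normal with variance $\sigma^2=1/(2d)$; call its density $p$. It is independent of $\eta^\perp=\eta-uKe_0$. The map $T_{0,z}$ translates $u$ by $z$ and fixes $\eta^\perp$. The jump rate at the origin is
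$$c(z,\eta)=g\big(p(u+z)/p(u)\big)=g\big(e^{-z\eta_0-dz^2}\big).$$
The symmetry under the involution, \eqref{eq:CM} and \eqref{eq:anti} hold in this setting too. Let $\cH=L^2(c\,q(dz)\nu(d\eta))$. It contains all local polynomials in $(z,\eta)$.

\begin{definition}[The mobility]
For a local function $\psi$, let $\Gamma\psi(z,\eta)=\sum_{x\in\Z^d}D_{0,z}\tau_x\psi(\eta)$, which is a finite sum. Let $\cX$ be the closure in $\cH$ of $\{\Gamma\psi:\psi\text{ a local polynomial}\}$. The mobility is
$$\kappa=\kappa(d,\epsilon,\alpha)=\inf_{\chi\in\cX}\|z+\chi\|_\cH^2 .$$
\end{definition}

So $\kappa$ is the squared distance from the increment $z$ of the total field $\sum_x\phi_x$ to the increments of sums of local observables of $\eta$. The choice $\chi=0$ gives $\|z\|_\cH^2$. This is the expected squared jump distance per site, the usual measure of efficiency in optimal scaling.

\begin{theorem}\label{thm:kappa}
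\begin{enumerate}
\item $0<\kappa<\|z\|^2_\cH$.
\item $\kappa$ is a concave and strictly decreasing function of $\alpha$.
\item $\kappa/\epsilon\to1$ as $\epsilon\to0$, for every $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\psi$ be a local polynomial. Then $z+\Gamma\psi=D_{0,z}\Xi$, where $\Xi=u+\sum_{|x|\le r}\tau_x\psi$ and $r$ is large. The rows of $K$ sum to zero, so $\sum_x\partial_x\psi=0$. By translation invariance, $\nu(\partial_0\Xi)=1$. Hence the polynomial $f(u)=\nu(\Xi\mid u)$ satisfies $\int f'p=1$, and Jensen's inequality gives
\begin{equation}\label{eq:onesite}
\|z+\Gamma\psi\|^2_\cH\ge I_p(f).
\end{equation}
Since $1=2d\int ufp\le(2d\operatorname{Var}_pf)^{1/2}$, the bound \eqref{eq:gap1} shows that $\kappa>0$.

Suppose that $\kappa=\|z\|^2_\cH$, that is, $z\perp\cX$. Let $b(t)=\int z\,g(e^{-zt-dz^2})\,q(dz)$, and let $\psi={:}\eta_0^k{:}$ be a Wick power. The involution and the identity $\nu(\tau_x\psi\mid\eta_0)=(K_{0x}/2d)^k\psi$ give
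$$0=\langle z,\Gamma\psi\rangle_\cH=-2\big(1+2d(-2d)^{-k}\big)\,\nu\big(b(\eta_0)\,{:}\eta_0^k{:}\big).$$
The prefactor is nonzero for $k\ge2$. By \eqref{eq:CM}, the signed measure $b(\eta_0)\nu$ has exponential moments in $\eta_0$, so it is determined by its moments. It follows that $b$ is affine. This is false: $b$ is bounded and nonconstant if $\alpha=1$, and it grows faster than every polynomial if $\alpha<1$.

(2) As an infimum of affine functions of $\alpha$, $\kappa$ is concave. If $\alpha<\alpha'$, the rate $c$ for $\alpha'$ is almost everywhere strictly smaller than that for $\alpha$. The minimizer $z+\chi$ for $\alpha$ is nonzero by (1), and it is admissible for $\alpha'$. This gives strict monotonicity.

(3) Dominated convergence gives $\|z\|^2_\cH/\epsilon\to1$. For the lower bound, let $\epsilon<4\sigma^2$, and let $p_\epsilon$ be the centred normal density of variance $\sigma^2-\epsilon/4$. With $f$ as above, Gaussian integration by parts in $z$ gives
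$$\iint\frac z\epsilon\big(f(w+\tfrac z2)-f(w-\tfrac z2)\big)p_\epsilon(w)\,dw\,q(dz)=\int f'p=1 .$$
By the Cauchy--Schwarz inequality,
$$\frac1{I_p(f)}\le\iint\frac{z^2}{\epsilon^2}\,\frac{p_\epsilon(w)^2}{\min(p(w+\frac z2),p(w-\frac z2))}\,dw\,q(dz)=\frac{1+o(1)}\epsilon .$$
Now use \eqref{eq:onesite}.
\end{proof}

Part (3) recovers the common time scale $1/\epsilon$ of \cite{GM91,Choi19}. Part (2) shows that this agreement between $M_1$ and $M_2$ is lost at every positive step size.

\section{Main results: universality of the Langevin dynamics at a fixed step size}\label{sec:main}

\begin{assumption}\label{ass:V}
For some $\delta\in(0,1]$ we have $|V_x''|\le\delta$ and $|V_x'''|\le\delta$ on $\R$, for every $x\in\Lambda$.
\end{assumption}

The potentials may depend on the site and need not be convex. Their first derivatives are unrestricted. Let $0=a_0\le a_1\le\cdots$ and $0=b_0\le b_1\le\cdots$ be the min--max values of $A$ and $B$. In particular, $a_1$ and $b_1$ are the spectral gaps.

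\begin{theorem}[Universality of the slow dynamics]\label{thm:main}
For every $\theta\in(0,1)$ there is a constant $C=C(\theta,d,\epsilon,\alpha)$ with the following property. Suppose that $N\ge C$ and that Assumption \ref{ass:V} holds with $\delta\le1/C$. Then:
\begin{enumerate}
\item For every $\zeta>0$, as operators on $L^2(\mu)$,
$$(1-\theta)(\zeta+\kappa A)^{-1}-C\ \le\ (\zeta+B)^{-1}\ \le\ (1+\theta)(\zeta+\kappa A)^{-1}+C .$$
\item $\displaystyle\sup_{t\ge C}\big\|e^{tM}-e^{\kappa tL}\big\|_{L^2(\mu)\to L^2(\mu)}\le\theta$.
\item $|b_k-\kappa a_k|\le\theta\kappa a_k$ for every $k$ such that $\min(a_k,b_k)\le1/C$.
\end{enumerate}
\end{theorem}

\begin{rk}
No relation between $N$ and $\delta$ is required. For the free field $V_x(s)=ms^2/2$ we have $a_1=m/2$. So the MH spectral gap is $(1+o(1))\kappa m/2$ whenever $N\to\infty$ and $m\downarrow0$. In $d=2$, the sine-Gordon potential $N^{-2}(s^2/2+N^{\beta^2/4\pi}\cos\beta s)$ is covered in the whole subcritical range $\beta^2<8\pi$. Part (3) bounds a relative error, so it also applies to exponentially small eigenvalues. Within Assumption \ref{ass:V}, any Eyring--Kramers formula for the diffusion thus gives one for the MH process, with the prefactor multiplied by $\kappa$.
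\end{rk}

\begin{rk}
For centred $H$, the asymptotic variance of the time average of $H$ under the MH process is $\lim_{\zeta\downarrow0}2\langle H,(\zeta+B)^{-1}H\rangle$. By part (1) it equals $\kappa^{-1}$ times the Langevin one, up to a relative error $\theta$ and an additive error $2C\|H\|^2$. Hence, for all these targets and all slow observables, tuning the step size amounts to maximizing the single function $\epsilon\mapsto\kappa(d,\epsilon,\alpha)$. By Theorem \ref{thm:kappa}, the expected squared jump distance always overestimates this function.
\end{rk}

Quartic potentials violate Assumption \ref{ass:V}, but only at field values that are not seen in polynomial time. Let $X^M$ and $X^L$ denote the stationary MH and Langevin processes.

\begin{theorem}[The lattice $\phi^4$ model]\label{thm:phi4}
Let $V_x(s)=\frac14\lambda_Ns^4+\frac12m_Ns^2$, where $\lambda_N>0$, $m_N\in\R$, and $\lambda_N+|m_N|\le N^{-\gamma}$ for some $\gamma>0$ and all large $N$. Let $T_N\to\infty$ grow at most polynomially in $N$. Then, for fixed $0\le t_1<\dots<t_k$,
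$$\sup_{|F_1|,\dots,|F_k|\le1}\Big|\,\mathbf E\prod_{i=1}^kF_i\big(X^M(T_Nt_i)\big)-\mathbf E\prod_{i=1}^kF_i\big(X^L(\kappa T_Nt_i)\big)\Big|\longrightarrow0 .$$
The supremum is over measurable functions of the whole configuration.
\end{theorem}

Any finite-dimensional scaling limit of the stationary lattice Langevin dynamics on these time scales is therefore also a scaling limit of the MH process. We apply this to the following result of Hairer and Matetski \cite[Theorem 1.1, Corollary 1.3 and its proof]{HM18}. Let $d=3$ and $a>0$, and let $\lambda>0$ be small enough. There are constants $C_N=O(N)$ such that, along $N=2^j$, the stationary solution of
\begin{equation}\label{eq:HM}
d\Phi^N=\big(-N^2K\Phi^N+(C_N-a)\Phi^N-\lambda(\Phi^N)^3\big)dt+N^{3/2}dW
\end{equation}
on the grid of mesh $1/N$ converges in law to the stationary dynamical $\Phi^4_3$ model $\Phi$ on the unit torus. This is the renormalized solution of $\partial_t\Phi=\Delta\Phi+(\infty-a)\Phi-\lambda\Phi^3+\dot W$ started from the $\Phi^4_3$ measure. We use only the convergence of finite-dimensional distributions after pairing with smooth functions.

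\begin{corollary}[Convergence to the dynamical $\Phi^4_3$ model]\label{cor:main}
In this setting, take $\lambda_N=\lambda/(2N)$ and $m_N=(a-C_N)/N^2$. For a smooth function $f$ on the unit torus, put
$$Y^N_t(f)=\frac1{N^3}\sum_{x\in\Lambda}f(x/N)\,\sqrt{N/2}\;X^M_x\big(2N^2t/\kappa\big).$$
For every $\epsilon>0$, every $\alpha\in[0,1]$ and all smooth $f_1,\dots,f_m$, the process $(Y^N(f_i))_{i\le m}$ converges weakly to $(\Phi(f_i))_{i\le m}$ in the Skorohod space $D^m[0,\infty)$ as $N=2^j\to\infty$.
\end{corollary}

\begin{rk}
The restrictions to small $\lambda$ and dyadic $N$ enter only through the quoted result. We obtain no rate of convergence. For quartic potentials we treat only stationary initial data, and we do not claim the spectral statement of Theorem \ref{thm:main}.
\end{rk}

\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

The theorem follows from a statement about pairs of slow observables.

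\begin{proposition}\label{prop:divcurl}
Consider a sequence of targets satisfying Assumption \ref{ass:V}, with $N_n\to\infty$ and $\delta_n\to0$. Let $F_n\in\operatorname{Dom}A$ and $G_n\in\operatorname{Dom}B$. Suppose that $\cD(F_n,F_n)$ and $\cE(G_n,G_n)$ are bounded, and that $\|AF_n\|+\|BG_n\|\to0$. Then
$$\langle F_n,BG_n\rangle-\kappa\langle AF_n,G_n\rangle\to0 .$$
\end{proposition}

No bound on $\|F_n\|$ or $\|G_n\|$ is assumed. This is what makes the theorem uniform in the time scale.

For $H\in L^2(\mu)$ and $\zeta>0$, let $F=(\zeta+\kappa A)^{-1}H$ and $G=(\zeta+B)^{-1}H$. Put $I_A=\langle H,F\rangle$ and $I_B=\langle H,G\rangle$. Then
$$I_A-I_B=\langle F,BG\rangle-\kappa\langle AF,G\rangle .$$
Also $\kappa\cD(F,F)\le I_A$ and $\cE(G,G)\le I_B$, while $\kappa\|AF\|\le\|H\|$ and $\|BG\|\le\|H\|$.

We claim that for each $\theta'>0$ there is $C'$ such that
$$|I_A-I_B|\le\theta'(I_A+I_B)+C'\|H\|^2$$
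for all $H$ and $\zeta$, whenever $N\ge C'$ and $\delta\le1/C'$. If not, choose a counterexample for each $C'=n$, and normalize it by $I_A+I_B=1$. Then $\|H\|^2\le1/n$, so Proposition \ref{prop:divcurl} gives $I_A-I_B\to0$. This is a contradiction. Taking $\theta'$ small proves (1).

Apply (1) with $\theta'$ in place of $\theta$ and with $\zeta=1/t$. This gives
$$\|(1+tB)^{-1}-(1+\kappa tA)^{-1}\|\le\theta'+C'/t .$$
The function $r\mapsto e^{1-1/r}$ is continuous on $[0,1]$ and maps these resolvents to the two semigroups. Approximating it uniformly by a polynomial proves (2).

Finally, (1) and the min--max principle give
$$\frac{1-\theta'}{\zeta+\kappa a_k}-C'\le\frac1{\zeta+b_k}\le\frac{1+\theta'}{\zeta+\kappa a_k}+C' .$$
Letting $\zeta\downarrow0$ proves (3). \qed

\subsection{Proof of Proposition \ref{prop:divcurl}}

We drop the index $n$. Since $C_c^\infty$ is a core for $A$, we may assume that $F\in C_c^\infty$. Set
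$$v_x=\partial_xF,\qquad\bar v_x=\E_xv_x .$$
Then $\sum_x\|v_x\|^2$ is bounded.

We first collect some estimates. Applying \eqref{eq:gap1} to the conditional law of each spin gives
\begin{equation}\label{eq:coerc}
\sum_x\|G-\E_xG\|^2\le C\,\cE(G,G)\le C .
\end{equation}
Since $[\partial_x,\partial_y^*]=\partial_x\partial_yU$, every vector field $w$ with components in $H^1(\mu)$ satisfies
\begin{equation}\label{eq:div}
\Big\|\sum_x\partial_x^*w_x\Big\|^2=\sum_{x,y}\E[\partial_yw_x\,\partial_xw_y]+\E[w\cdot\nabla^2U\,w]\le C\sum_x\|w_x\|_{H^1}^2 .
\end{equation}
For $w=\nabla f$ the equality is Bochner's identity. It shows, first on the core and then on $\operatorname{Dom}A$, that
\begin{equation}\label{eq:bochner}
\|\nabla^2f\|^2+\E[\nabla f\cdot K\nabla f]\le4\|Af\|^2+\delta\|\nabla f\|^2 ,
\end{equation}
where the Hessian carries the Hilbert--Schmidt norm. For $f=F$ the right side tends to zero.

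For a fixed finite set $S\subset\Z^d$, the principal submatrix $K_S$ is positive definite. For large $n$ the conditional law of $\phi_{x+S}$ is therefore uniformly log-concave, and it satisfies a Poincar\'e inequality with a constant depending only on $S$. Together with \eqref{eq:bochner}, this gives, for fixed $y$ and $S$,
\begin{equation}\label{eq:slow}
\sum_x\Big(\|\nabla v_x\|^2+\|v_x-v_{x+y}\|^2+\|v_x-\E_{x+S}v_x\|^2\Big)\to0 .
\end{equation}

Integration by parts gives $\E_x\eta_x^{2k}=(2k-1)\E_x[\eta_x^{2k-2}\partial_x^2U]$, so all conditional moments of $\eta_x$ are bounded. By \eqref{eq:CM} and $|D_{x,z}\eta_x|\le(2d+1)|z|$,
\begin{equation}\label{eq:mom}
\int\E_x\big[(1+c_x)(1+|z|+|\eta_x|)^k\big]\,q(dz)\le C_k\qquad(k\ge0).
\end{equation}

A local function $f$ on $\R^{\Z^d}$ defines a function $\tau_xf$ of $\phi$, by evaluation on the periodic field $\eta=\nabla U(\phi)$. Assumption \ref{ass:V} gives, uniformly,
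\begin{equation}\label{eq:approx}
D_{y,z}\eta_x=zK_{xy}+\mathbf 1_{x=y}O(\delta|z|),\qquad c_x=e^{O(\delta z^2)}\,\tau_xc .
\end{equation}
Let $a$ be a smooth, compactly supported function of $\eta_S$, with $0,y\in S$. The chain rule gives, uniformly,
\begin{equation}\label{eq:chain}
\partial_x^*(\tau_xa)=\tau_x(\partial_0^*a)+O(\delta),\qquad \partial_x^*\partial_{x+y}^*(\tau_xa)=\tau_x(\partial_0^*\partial_y^*a)+O(\delta).
\end{equation}
Here the operators on the left act in $\phi$, and those on the right are the ones of Section \ref{subsec:kappa}.

We need three lemmas, which are proved in Sections \ref{sss:1}--\ref{sss:3}. A \emph{test function} is a continuous local function $f(\eta)$ with $|f|\le C(1+|\eta_0|)$, or a continuous local function $h(z,\eta)$ with $|h|\le C(1+|z|)$. The first lemma says that the weights $\bar v_x^2$ see the free field.

\begin{lemma}\label{lem:loc}
There is $C_0$ such that, for all test functions $f$ and $h$,
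\begin{align*}
\limsup_n\sum_x\E[\bar v_x^2(\tau_xf)^2]&\le C_0\,\nu(f^2),\\
\limsup_n\sum_x\int\E[c_x\bar v_x^2(\tau_xh)^2]\,q(dz)&\le C_0\|h\|_\cH^2 .
\end{align*}
\end{lemma}

The second lemma controls jumps of order one, and it is what allows the unbounded rates of $M_2$. Let $s=8\epsilon$ and $P=e^{-sA}$.

\begin{lemma}\label{lem:smooth}
Let $\delta s\le1$ and $f\in C_b^2(\R^\Lambda)$. Then $Pf\in C_b^2(\R^\Lambda)$, and for all $t\in\R$,
\begin{align*}
\sum_y\|T_{y,t}\partial_yPf\|^2&\le Ce^{t^2/4\epsilon}\|\nabla f\|^2,\\
\sum_{y,w}\|T_{y,t}\partial_y\partial_wPf\|^2&\le Ce^{t^2/4\epsilon}\big(\|\nabla^2f\|^2+\delta^2\|\nabla f\|^2\big).
\end{align*}
\end{lemma}

The third lemma identifies the closed forms.

\begin{lemma}\label{lem:closed}
Let $\Xi\in L^2(\nu)$ satisfy $D_{0,z}\Xi\in\cH$ and
\begin{equation}\label{eq:closed}
\nu\big((\Xi-\tau_y\Xi)\,\partial_0^*\partial_y^*a\big)=0
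\end{equation}
for all $y\in\Z^d$ and all local polynomials $a$. Then $D_{0,z}\Xi-\nu(\eta_0\Xi)\,z\in\cX$.
\end{lemma}

Now define linear functionals on test functions by
\begin{align*}
\ell_n(h)&=\sum_x\int\E[c_x\,\bar v_x\,(\tau_xh)\,D_{x,z}G]\,q(dz),\\
\ell_n'(f)&=\sum_x\E[\bar v_x\,(\tau_xf)\,(G-\E_xG)].
\end{align*}
By the Cauchy--Schwarz inequality, \eqref{eq:coerc} and Lemma \ref{lem:loc}, we have $\limsup|\ell_n(h)|\le C\|h\|_\cH$ and $\limsup|\ell_n'(f)|\le C\nu(f^2)^{1/2}$. The test functions are dense in the separable spaces $\cH$ and $L^2(\nu)$. So every subsequence has a further subsequence along which
$$\ell_n(h)\to\langle\xi,h\rangle_\cH,\qquad\ell_n'(f)\to\nu(\Xi f)$$
for all test functions, with some $\xi\in\cH$ and $\Xi\in L^2(\nu)$. It suffices to prove the proposition along such a subsequence.

\smallskip
\emph{Step 1: $\xi=D_{0,z}\Xi$.}
Let $h$ be a continuous, compactly supported function of $(z,\eta_S)$, with $0\in S$. Write $D_{x,z}G=D_{x,z}(G-\E_xG)$ and apply the involution at $x$, which leaves $\bar v_x$ unchanged. By \eqref{eq:approx}, \eqref{eq:coerc} and the uniform continuity of $h$, we get $\ell_n(h)=\ell_n'(f)+o(1)$, where
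$$f(\eta)=\int c(z,\eta)\big(h(-z,\eta+zKe_0)-h(z,\eta)\big)\,q(dz).$$
Hence $\langle\xi,h\rangle_\cH=\nu(\Xi f)=\int\nu(c\,h\,D_{0,z}\Xi)\,q(dz)$. Since $h$ is arbitrary, the claim follows.

\smallskip
\emph{Step 2: $\Xi$ satisfies \eqref{eq:closed}.}
Let $a$ be as in \eqref{eq:chain}. Put $f=\partial_0^*\partial_y^*a$ and $\hat f_x=\partial_x^*\partial_{x+y}^*(\tau_xa)$. The two adjoints commute, so $\E_x\hat f_x=\E_{x+y}\hat f_x=0$. Let $w_x=\E_{\{x,x+y\}}v_x$. By \eqref{eq:coerc}, \eqref{eq:slow} and \eqref{eq:chain},
\begin{align*}
\ell_n'(f)&=\sum_x\E[w_x\hat f_x(G-\E_xG)]+o(1),\\
\ell_n'(\tau_{-y}f)&=\sum_x\E[w_x\hat f_x(G-\E_{x+y}G)]+o(1).
\end{align*}
Both sums equal $\sum_x\E[w_x\hat f_xG]$. This proves \eqref{eq:closed} for compactly supported $a$. For a polynomial $a$, multiply it by smooth cutoffs in $\eta_S$ and use dominated convergence.

\smallskip
\emph{Step 3: the limits of the two pairings.}
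Since $\E_x\partial_x^*v_x=0$,
$$2\langle AF,G\rangle=\sum_x\langle\partial_x^*v_x,G-\E_xG\rangle=\ell_n'(\eta_0)+\sum_x\langle\partial_x^*(v_x-\bar v_x),G-\E_xG\rangle .$$
The one-site version of \eqref{eq:div} gives $\|\partial_x^*(v_x-\bar v_x)\|^2\le\|\partial_xv_x\|^2+C\|v_x-\bar v_x\|^2$. By \eqref{eq:coerc} and \eqref{eq:slow},
\begin{equation}\label{eq:lim1}
2\langle AF,G\rangle\to\nu(\eta_0\Xi).
\end{equation}

For a family $r_y(z,\phi)$, write $r_y\approx0$ if $\sum_y\int\|r_y\|^2q(dz)\to0$. If in addition each $r_y$ is antisymmetric at $y$, then \eqref{eq:anti} shows that
\begin{equation}\label{eq:negl}
\sum_y\int\E[c_y\,r_y\,D_{y,z}G]\,q(dz)\to0 .
\end{equation}
The spectral theorem gives $\|F-PF\|^2\le s\cD(F,F)$ and $\|\nabla(F-PF)\|^2\le2s\|AF\|^2$. Since $\|BG\|\to0$, the first bound shows that $\langle F,BG\rangle=\cE(PF,G)+o(1)$. Next,
$$D_{y,z}PF-z\bar v_y=z(\partial_yPF-\bar v_y)+\int_0^z(z-t)\,T_{y,t}\partial_y^2PF\,dt .$$
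The first term is $\approx0$ by the second spectral bound and \eqref{eq:slow}. The second is $\approx0$ by Lemma \ref{lem:smooth} and \eqref{eq:slow}, because $z^4e^{z^2/4\epsilon}$ is $q$-integrable. The left side is antisymmetric at $y$. So \eqref{eq:negl} gives $2\cE(PF,G)=\ell_n(z)+o(1)$, and
\begin{equation}\label{eq:lim2}
2\langle F,BG\rangle\to\langle\xi,z\rangle_\cH .
\end{equation}

\smallskip
\emph{Step 4: $\xi\perp\cX$.}
Let $\tilde v_x=P^2v_x$. The spectral theorem and \eqref{eq:bochner} give
$$\|\tilde v_x-v_x\|+\|\nabla\tilde v_x\|+\|\nabla Pv_x\|+\|\nabla^2Pv_x\|\le C\|\nabla v_x\| .$$
Apply Lemma \ref{lem:smooth} to $f=Pv_x$, and use $D_{y,z}=\int_0^zT_{y,t}\partial_y\,dt$. With \eqref{eq:slow}, this yields
\begin{equation}\label{eq:tilde}
\sum_{x,y}\int\|D_{y,z}\tilde v_x\|_{H^1}^2\,q(dz)\le C\sum_x\|\nabla v_x\|^2\to0 .
\end{equation}

Let $a$ be as in \eqref{eq:chain}, and put $\psi=\partial_0^*a$, $a_x=\tau_xa$ and $\hat\psi_x=\partial_x^*a_x$. The functions $a_x$, $|\nabla a_x|$ and $\hat\psi_x$ are uniformly bounded, and they depend only on spins within a fixed distance of $x$. Define the bounded function
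$$\Psi=\sum_x\partial_x^*(a_x\tilde v_x)=\sum_x\big(\hat\psi_x\tilde v_x-a_x\partial_x\tilde v_x\big).$$
By \eqref{eq:div}, $\|\Psi\|$ is bounded uniformly in $n$. Hence $\cE(\Psi,G)=\langle\Psi,BG\rangle\to0$.

With $D=D_{y,z}$, the product rule for differences gives
$$D\Psi=\sum_x(D\hat\psi_x)\tilde v_x+\sum_x\partial_x^*(a_xD\tilde v_x)+\sum_x\Big[(D\hat\psi_x)D\tilde v_x-(Da_x)\big(\partial_x\tilde v_x+\partial_xD\tilde v_x\big)\Big].$$
The second sum is $\approx0$ by \eqref{eq:div} and \eqref{eq:tilde}. In the first and third sums, only sites $x$ within a fixed distance of $y$ contribute. So the third sum is $\approx0$ by \eqref{eq:slow} and \eqref{eq:tilde}, and in the first we may replace $\tilde v_x$ by $\bar v_y$. Therefore
$$D_{y,z}\Psi-\bar v_y\sum_xD_{y,z}\hat\psi_x\approx0 ,$$
and this expression is antisymmetric at $y$. By \eqref{eq:approx} and \eqref{eq:chain},
$$\sum_xD_{y,z}\hat\psi_x=\tau_y\Gamma\psi+O\big(\delta(1+|z|)\big).$$
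Now \eqref{eq:negl} and \eqref{eq:mom} give $2\cE(\Psi,G)=\ell_n(\Gamma\psi)+o(1)$. Thus $\langle\xi,\Gamma\partial_0^*a\rangle_\cH=0$.

Cutoffs and dominated convergence extend this identity to polynomial $a$. Every local polynomial is a linear combination of the constant $1$ and Wick monomials $\partial_{y_1}^*\cdots\partial_{y_k}^*1$. Each such monomial is a translate of some $\partial_0^*a$, and $\Gamma\tau_x=\Gamma$. Hence $\xi\perp\cX$.

\smallskip
\emph{Conclusion.}
By Steps 1 and 2 and Lemma \ref{lem:closed}, $\xi\in\nu(\eta_0\Xi)\,z+\cX$. By Step 4, $\xi$ is then $\nu(\eta_0\Xi)$ times the orthogonal projection of $z$ onto $\cX^\perp$. So $\langle\xi,z\rangle_\cH=\kappa\,\nu(\eta_0\Xi)$. Comparing \eqref{eq:lim1} and \eqref{eq:lim2} proves the proposition. \qed

\subsubsection{Proof of Lemma \ref{lem:loc}}\label{sss:1}

The function $\bar v_x$ does not depend on $\phi_x$. By \eqref{eq:mom}, the region $|z|+|\eta_x|>R$ therefore contributes at most $C/R$ to each sum, uniformly in $n$. After multiplying by a continuous cutoff, we may assume that $f$ and $h$ vanish when $|\eta_0|$, respectively $|z|+|\eta_0|$, is large. By \eqref{eq:approx} we may then replace $c_x$ by $\tau_xc$.

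Both sums now have the form $\sum_x\E[\bar v_x^2\,\tau_xk]$, where $k\geq 0$ is a bounded continuous function of $\eta_S$ for some finite $S$. Here $\nu(k)$ equals $\nu(f^2)$ or $\|h\|^2_\cH$. By \eqref{eq:slow} we may replace $\bar v_x$ by $\E_{x+S}v_x$. So it suffices to show that $\E_{x+S}[\tau_xk]\to\nu(k)$, uniformly in $x$ and in the spins outside $x+S$.

Fix those spins, and let $\varphi\in\R^S$ be the displacement of $\phi_{x+S}$ from the minimizer of $U$. Its conditional density is proportional to $\exp(-\frac12\varphi\cdot K_S\varphi+O(\delta|\varphi|^2))$. Moreover $\eta_{x+S}=K_S\varphi+O(\delta|\varphi|)$. By dominated convergence, the law of $\eta_{x+S}$ tends uniformly to the centred normal law with covariance $K_S$. This is the law of $\eta_S$ under $\nu$. We may take $C_0=\sup_n\sum_x\|v_x\|^2$. \qed

\subsubsection{Proof of Lemma \ref{lem:smooth}}\label{sss:2}

Wang's Harnack inequality (\cite{Wan97}; see \cite[Theorem 5.6.1]{BGL14}) states that if $\nabla^2U\ge-\delta$, then for $h\ge0$,
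$$(Ph)^2(\phi')\le P(h^2)(\phi)\exp\Big(\frac{\delta|\phi-\phi'|^2}{1-e^{-\delta s}}\Big).$$
For $\delta s\le1$ the exponent is at most $2|\phi-\phi'|^2/s$. Integrating against $\mu$ gives
\begin{equation}\label{eq:harnack}
\|T_{y,t}Ph\|^2\le e^{t^2/4\epsilon}\|h\|^2 .
\end{equation}

The drift has bounded first and second derivatives. So the Langevin flow $X_t(\phi)$ is twice differentiable in $\phi$, and $Pf\in C_b^2$. The derivatives $J_{xy}=\partial_yX_{t,x}$ and $Z_x=\partial_y\partial_wX_{t,x}$ solve
$$\dot J=-\tfrac12\nabla^2U(X_t)J,\qquad\dot Z_x=-\tfrac12\big(\nabla^2U(X_t)Z\big)_x-\tfrac12V_x'''(X_{t,x})J_{xy}J_{xw},$$
with initial values $I$ and $0$. Let $\bar K_{xy}=\frac12(|K_{xy}|+\mathbf 1_{x=y})$ and $\bar J=e^{s\bar K}$. The matrix $\bar J$ is symmetric, has nonnegative entries, and has operator norm $e^{s(4d+1)/2}$. The Dyson series and Duhamel's formula give, for $t\le s$,
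$$|J_{xy}|\le\bar J_{xy},\qquad|Z_x|\le s\delta\sum_{x'}\bar J_{xx'}\bar J_{x'y}\bar J_{x'w}.$$
Consequently $|\partial_yPf|\le Ph_y$ and $|\partial_y\partial_wPf|\le Ph_{yw}$, where
$$h_y=\sum_x\bar J_{xy}|\partial_xf|,\qquad h_{yw}=\sum_{x,x'}\bar J_{xy}\bar J_{x'w}|\partial_x\partial_{x'}f|+s\delta\sum_{x'}\bar J_{x'y}\,h_{x'}\,\bar J_{x'w}.$$
Pointwise, $\sum_yh_y^2\le C|\nabla f|^2$ and $\sum_{y,w}h_{yw}^2\le C(|\nabla^2f|^2+\delta^2|\nabla f|^2)$. Apply \eqref{eq:harnack} to each $h_y$ and $h_{yw}$, and sum. \qed

\subsubsection{Proof of Lemma \ref{lem:closed}}\label{sss:3}

In this proof $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ refer to $L^2(\nu)$. Let $\cC_k$ be the $k$-th Wiener chaos of $\nu$, that is, the closed span of the Wick monomials of degree $k$. Write $\Xi=\sum_k\Xi_k$ with $\Xi_k\in\cC_k$. Then $D_{0,z}\Xi_0=0$ and $D_{0,z}\Xi_1=\nu(\eta_0\Xi)z$.

\smallskip
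\emph{A single chaos.} We show that $D_{0,z}\Xi_k\in\cX$ for $k\ge2$.

For a local polynomial $a\in\cC_k$, let $\nabla_\eta a$ be its gradient in the variables $\eta$. Then $(\partial_xa)_x=K\nabla_\eta a$ and $\nu(\nabla_\eta a\cdot K\nabla_\eta a)=k\|a\|_\nu^2$. Since $K^2\le4dK$,
\begin{equation}\label{eq:number}
\sum_x\|\partial_xa\|_\nu^2\le4dk\|a\|_\nu^2 .
\end{equation}
So $\partial_x$ extends to a bounded map $\cC_k\to\cC_{k-1}$, and \eqref{eq:number} holds on all of $\cC_k$. Consider the closed subspace
$$\mathcal Z=\{\omega\in\cC_{k-1}:\ \partial_y\omega=\partial_0\tau_y\omega\ \text{ for all }y\}.$$
By \eqref{eq:closed}, $\partial_0\Xi_k\in\mathcal Z$. Also $\omega^\psi:=\sum_x\partial_0\tau_x\psi\in\mathcal Z$ for every local polynomial $\psi\in\cC_k$.

We claim that the $\omega^\psi$ are dense in $\mathcal Z$. Let $\omega\in\mathcal Z$ be orthogonal to all of them. Take $\psi=\partial_0^*a$, with $a\in\cC_{k-1}$ a local polynomial. Using $[\partial_0,\partial_x^*]=K_{0x}$, then $\partial_x\omega=\partial_0\tau_x\omega$, and then translation invariance, we find
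\begin{align*}
0=\sum_x\langle\omega,\partial_0\partial_x^*\tau_xa\rangle_\nu&=\sum_x\langle\partial_x\omega,\partial_0\tau_xa\rangle_\nu+\sum_xK_{0x}\langle\omega,\tau_xa\rangle_\nu\\
&=\sum_x\langle\partial_x\omega,\partial_xa\rangle_\nu+\frac12\sum_{x\sim0}\langle\omega-\tau_x\omega,a-\tau_xa\rangle_\nu .
\end{align*}
By \eqref{eq:number} we may let $a\to\omega$. It follows that $\partial_x\omega=0$ for all $x$. Then $\omega$ is orthogonal to every Wick monomial of degree $k-1\ge1$, so $\omega=0$. This proves the claim.

For $f\in\cC_k$ we have $D_{0,z}f=\sum_{j=1}^kz^j\partial_0^jf/j!$. By \eqref{eq:anti} and \eqref{eq:number}, $\|D_{0,z}f\|_\cH\le C_k\|\partial_0f\|_\nu$. In particular,
$$\|D_{0,z}\Xi_k-\Gamma\psi\|_\cH\le C_k\|\partial_0\Xi_k-\omega^\psi\|_\nu ,$$
and the claim gives $D_{0,z}\Xi_k\in\cX$.

\smallskip
\emph{Summation.} Subtracting $\Xi_0+\Xi_1$, we may assume that $\Xi_0=\Xi_1=0$. We must show that $D_{0,z}\Xi\in\cX$.

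If $\alpha=1$, then $c\le1$, and the involution gives $\|D_{0,z}f\|_\cH\le2\|f\|_\nu$. Hence $\sum_kD_{0,z}\Xi_k$ converges to $D_{0,z}\Xi$ in $\cH$, and we are done.

Let $\alpha<1$. Let $\nu'$ be the law of $\eta+zKe_0$ under $q\otimes\nu$. It differs from $\nu$ only in that $u$ has variance $\sigma_1^2=\sigma^2+\epsilon$. In particular $\nu\le(\sigma_1/\sigma)\nu'$. Since $c\ge1-\alpha$, the hypothesis $D_{0,z}\Xi\in\cH$ gives $\Xi\in L^2(\nu')$. By \eqref{eq:anti}, $\|D_{0,z}f\|_\cH\le C\|f\|_{\nu'}$. So it suffices to prove that $\Xi$ lies in the closed span $\mathcal V$ of its own components $\Xi_k$ in $L^2(\nu')$. The chaos expansion need not converge in this space, so we use analytic continuation.

Let $\mathcal O_\rho\Xi=\sum_k\rho^k\Xi_k$ be the Mehler transform under $\nu$. It factorizes as $\mathcal O_\rho=O_\rho\otimes O_\rho^\perp$ over the variables $u$ and $\eta^\perp$. The factor $O_\rho^\perp$ is a holomorphic family of contractions for $|\rho|<1$. The factor $O_\rho$ has the Lebesgue kernel
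$$k_\rho(u,u')=\big(2\pi\sigma^2(1-\rho^2)\big)^{-1/2}\exp\Big(-\frac{(u'-\rho u)^2}{2\sigma^2(1-\rho^2)}\Big).$$
Its squared Hilbert--Schmidt norm on $L^2(N(0,\sigma_1^2))$ is
$$\iint|k_\rho(u,u')|^2\,e^{(u'^2-u^2)/2\sigma_1^2}\,du\,du' .$$
For real $\rho\in(-1,1)$, the total exponent in this integral equals
$$-\frac1{1-\rho^2}\Big[\Big(\frac1{\sigma^2}-\frac1{2\sigma_1^2}\Big)(u'-\rho u)^2+\frac1{2\sigma_1^2}(u-\rho u')^2\Big].$$
This quadratic form is negative definite. By continuity, the exponent stays negative definite in a complex neighbourhood of each such $\rho$. Hence $\rho\mapsto\mathcal O_\rho\Xi$ is real-analytic on $(-1,1)$ with values in $L^2(\nu')$.

Its Taylor coefficients at $0$ are the $\Xi_k$, because $L^2(\nu')$ embeds continuously in $L^2(\nu)$. Pairing with any element of $\mathcal V^\perp$ gives an analytic function that vanishes near $0$. So $\mathcal O_\rho\Xi\in\mathcal V$ for all $\rho\in(-1,1)$.

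Finally, the Markov kernel $\mathcal O_\rho$ sends $\nu'$ to the measure under which $u$ has variance $\sigma^2+\rho^2\epsilon$. This measure is at most $(\sigma_1/\sigma)\nu'$. By Jensen's inequality, $\mathcal O_\rho\Xi$ is bounded in $L^2(\nu')$. As $\rho\uparrow1$ it converges to $\Xi$ in $L^2(\nu)$, and therefore weakly in $L^2(\nu')$. Thus $\Xi\in\mathcal V$. \qed

\subsection{Proof of Theorem \ref{thm:phi4}}\label{subsec:phi4}

Define $R$ by $\lambda_NR^2=N^{-\gamma/4}$, so that $R\ge N^{3\gamma/8}$. Fix a smooth odd function $\chi$ with $\chi'$ and $\chi''$ bounded, such that $\chi(s)=s^3$ for $|s|\le1$ and $\chi(s)\ge s$ for $s\ge1$. Define the truncated potential by $\tilde V(0)=0$ and
$$\tilde V'(s)=\lambda_NR^3\chi(s/R)+m_Ns .$$
It agrees with $V_x$ on $[-R,R]$. For large $N$ it grows quadratically at infinity, and it satisfies Assumption \ref{ass:V} with $\delta\to0$.

For the truncated model, the conclusion follows from Theorem \ref{thm:main}(2), the Markov property and a telescoping sum. It remains to show that truncation changes the law of each stationary process on a time interval of polynomial length by $o(1)$ in total variation.

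In either model, integration by parts gives $\E[\phi_x^{2k-1}\eta_x]=(2k-1)\E\phi_x^{2k-2}$. Sum over $x$, and use $\sum_x\phi_x^{2k-1}(K\phi)_x\ge0$ and translation invariance. This gives
$$\lambda_N\E\big[\phi_0^{2k}\min(\phi_0^2,R^2)\big]\le|m_N|\,\E\phi_0^{2k}+2k\,\E\phi_0^{2k-2}.$$
Define $r$ by $\lambda_Nr^2=4(|m_N|+\sqrt{2k\lambda_N})$. Then $r^2\le C_kN^{-\gamma/4}R^2$ and $|m_N|+2k/r^2\le\lambda_Nr^2/4$. Let $e=\E[\phi_0^{2k};|\phi_0|>r]$. For large $N$, the left side of the display is at least $\lambda_Nr^2e$, and the right side is at most $\lambda_Nr^2(r^{2k}+e)/4$. Hence $\E\phi_0^{2k}\le2r^{2k}$.

Since $k$ is arbitrary, the probability that $|\phi_0|>R/2$ is smaller than every power of $1/N$, in both models. The two targets are proportional on the cube $Q=[-R,R]^\Lambda$, so their total variation distance tends to zero. The two MH processes can be coupled to agree until one of them leaves $Q$, and the same holds for the two diffusions.

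For an MH process, \eqref{eq:CM} bounds the expected number of jumps per unit time that land at some $|\phi_x|>R$ by
$$\sum_x\Big(\int\E[\mathbf 1_{|\phi_x+z|>R}]\,q(dz)+\E[\mathbf 1_{|\phi_x|>R}]\Big).$$
This is smaller than every power of $1/N$.

For a diffusion, integration by parts and H\"older's inequality give
$$\|\eta_x\|_{L^{2k}}^2\le2k\,\|\partial_x^2U\|_{L^k}\le C_k\big(1+\lambda_N\|\phi_x^2\|_{L^k}\big)\le C_k' .$$
So $\sup_{t\le1}|X^L_x(t)-X^L_x(0)|$ has all moments bounded uniformly in $N$. A union bound over sites and unit time intervals shows that, with probability $1-o(1)$, the diffusion stays in $Q$ for the required time. \qed

\subsection{Proof of Corollary \ref{cor:main}}

With the stated $\lambda_N$ and $m_N$, the process $\sqrt{N/2}\,X^L(2N^2t)$ is the stationary solution of \eqref{eq:HM}. Theorem \ref{thm:phi4}, with $\gamma=1/2$ and $T_N=2N^2/\kappa$, therefore gives convergence of the finite-dimensional distributions.

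For tightness, Section \ref{subsec:phi4} allows us to work with the truncated model. Let $Y=Y^N(f)$ and fix a horizon $T$. Let $\mathcal M$ be the martingale part of $Y$, and let $\hat{\mathcal M}$ be that of the process reversed from time $T$. By reversibility they have the same law, and we have the Lyons--Zheng decomposition \cite{LZ88}
$$Y_t-Y_0=\tfrac12\mathcal M_t-\tfrac12\big(\hat{\mathcal M}_T-\hat{\mathcal M}_{(T-t)-}\big).$$
The predictable quadratic variation of $\mathcal M$ has time derivative
$$\kappa^{-1}N^{-3}\sum_xf(x/N)^2\varrho_x,\qquad\varrho_x=\int z^2c_x\,q(dz).$$
Since $U$ is convex in each single spin, $c_x\le1+e^{-z\eta_x}$. So $\varrho_x$ is bounded on $\{|\eta_x|\le R'\}$ for each $R'$. By \eqref{eq:mom}, $\E[\varrho_x;|\eta_x|>R']\le C/R'$.

For each $R'$, the process $\langle\mathcal M\rangle$ is thus the sum of a uniformly Lipschitz process and an increasing process of mean at most $CT/R'$. Hence it is tight, with continuous limits. By \eqref{eq:mom} again, the expected sum of the fourth powers of the jumps of $\mathcal M$ is $O(N^{-5})$. It follows that $\mathcal M$ is tight with continuous limits \cite[Theorem VI.4.13 and Proposition VI.3.26]{JS03}. The same is then true of $Y$, and of any finite vector of such processes. \qed

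\end{document}
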